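\documentclass[11pt,a4paper]{article}

\usepackage[a4paper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumerate}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,urlcolor=blue,linkcolor=blue]{hyperref}

\title{Pairwise Commutators and the Markov Marginal Problem\\ on Chordal Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\graph}{\mathcal{G}}
\newcommand{\hilb}{\mathcal{H}}
\newcommand{\cliques}{\mathcal{C}}
\newcommand{\sep}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\trace}{\operatorname{Tr}}
\newcommand{\Ent}{{\rm S}}
\newcommand{\Div}{{\rm D}}
\newcommand{\Inf}{{\rm I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ci}{\perp\!\!\!\perp_Q}
\newcommand{\cd}{\,|\,}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
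\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\begin{document}
\maketitle

\begin{abstract}
Lauritzen and Zwiernik showed that consistent, strictly positive clique marginals
$\cR$ on a chordal graph have a quantum Markov completion exactly when an operator
$T(\cR)$ on the whole system has trace one. We replace this global test by a local
one. A Markov completion exists if and only if, for every two intersecting cliques,
their conditional amplitudes in the direction of each other commute. For singular
marginals the same holds once each commutator is multiplied by a matrix computed
along the junction tree. Consequently, for rational marginals of any rank,
existence can be decided exactly in polynomial time. We then estimate the trace
defect when the eigenvalues of the marginals are at least $\lambda>0$. With
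$\eta_{CD}$ measuring the commutator of the conditional cocycles of cliques $C$ and
$D$, the defect $1-\trace T(\cR)$ lies between $\max\eta_{CD}^2$ and
$\sum\eta_{CD}^2$, up to factors that depend on $\lambda$ and not on the graph. If
every clique meets at most $\Delta$ others, then $-\log\trace T(\cR)$ equals
$\sum\eta_{CD}^2$ up to factors that depend only on $\lambda$ and $\Delta$. Qubit
examples show that the dependence on $\Delta$ is necessary, and that singular
marginals cannot be tested a bounded number at a time.
\end{abstract}

\noindent\textbf{Keywords:}
chordal graph; conditional amplitude; junction tree; quantum marginal problem;
quantum Markov property; stability; trace inequality.

\section{Introduction}

The state of a large quantum system is too big to write down, while its reductions
to small subsystems are not. Markov states are attractive because such reductions
determine them. To make use of this, one has to recognize which families of
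reductions come from a Markov state, and one would like to do so without forming
any operator on the full system.

For probability distributions on a chordal graph there is nothing to recognize.
Clique marginals that agree on their overlaps always extend to a Markov
distribution \citep{vorobev,lauritzen96}. This is false for density operators, and
\citet[Theorem~3.10]{LZ} found the exact obstruction. Given consistent, strictly
positive marginals $\cR=\{\rho_C:C\in\cliques\}$ on the cliques, they put
\begin{equation}\label{eq:T}
T(\cR)=\exp H,\qquad
H=\sum_{C\in\cliques}\log\rho_C-\sum_{S\in\sep}\nu(S)\log\rho_S ,
\end{equation}
where $\nu(S)$ is the multiplicity of the separator $S$. Their chordal trace
criterion says that $\trace T(\cR)\le1$, with equality if and only if $\cR$ has a
quantum Markov completion, which is then $T(\cR)$. The order of the matrix $H$ is
exponential in the number of vertices. The criterion does not tell us which
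marginals are responsible when the trace is below one, or how far below one it is.
We address both questions.

Fix a junction tree. For distinct cliques $C,D$, let $S_{CD}\subseteq C$ be the
first separator on the path from $C$ to $D$, and set
\begin{equation}\label{eq:cocycle}
u_{CD}(z)=\rho_C^{\,z}\,\rho_{S_{CD}}^{-z},\qquad z\in\CC .
\end{equation}
We call $u_{CD}$ the \emph{conditional cocycle} of $C$ towards $D$, and
$u_{CD}(1/2)$ the \emph{conditional amplitude}. Both are computed from $\rho_C$
alone. Our first result, Theorem~\ref{thm:pair}, says that for strictly positive
marginals
$$
\trace T(\cR)=1\quad\Longleftrightarrow\quad
[u_{CD}(\tfrac12),u_{DC}(\tfrac12)]=0\ \text{ for all distinct intersecting }C,D .
$$
The theorem also covers marginals of arbitrary rank. There the commutator only has
to annihilate a matrix $B_{CD}$ on $S_{CD}\cup S_{DC}$, which is obtained by passing
a message from $C$ to $D$. No matrix in the test acts on more than two cliques. For
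rational data this gives an exact polynomial-time algorithm
(Corollary~\ref{cor:alg}).

Our second result, Theorem~\ref{thm:defect}, is quantitative and assumes
$\rho_C\succeq\lambda I$ for all $C$, with $\lambda>0$. Let $\eta_{CD}$ be the
largest norm of $[u_{CD}(is),u_{DC}(it)]$ for $s,t\in[-1,1]$. On every chordal graph,
$$
c^{-1}\max_{\{C,D\}}\eta_{CD}^2\ \le\ 1-\trace T(\cR)\ \le\ c\sum_{\{C,D\}}\eta_{CD}^2 ,
$$
where $c$ depends only on $\lambda$. If no clique meets more than $\Delta$ others,
then $-\log\trace T(\cR)$ is bounded above and below by multiples of
$\sum\eta_{CD}^2$, with constants depending only on $\lambda$ and $\Delta$. The
defect need not be small for either statement, and the number of cliques does not
enter the constants.

Several special cases of the first result are known. For two cliques it is a form
of the normality criterion of \citet[Theorem~2]{DMM}; see also
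\citet[Proposition~3.4]{LZ}. When the graph is a tree, \citet[Theorems~4.2
and~4.3]{DM} reduce the problem for invertible states to chains of three vertices,
and obtain a polynomial-time procedure. A pairwise condition for classical
registers attached to one quantum system appears in \citet[Lemma~7.4]{ercan}. The
merging lemma of \citet{KFM}, iterated by \citet{kim}, joins two Markov chains whose
recovery maps act on disjoint systems. Our induction is a merging step of this
kind in which the two maps may overlap. Such overlaps are what distinguishes a
general chordal graph from a tree: the two-clique criterion is then insufficient if
imposed on adjacent cliques, and unnecessary if imposed on all intersecting ones
(Section~\ref{sec:examples}). Commutation also underlies the description of Markov
networks on trees and triangle-free graphs by \citet{PH} and \citet{BP}, and the
sufficient condition for directed graphs in \citet[Corollary~4.3]{LZ2}. The use of
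amplitudes and cocycles for Markov states goes back to \citet{AF} and \citet{petz}.

On the quantitative side, \citet{LZ,LZ2} bound $-\log\trace T(\cR)$ from above by
the global information of any completion, which requires a completion and its
entropy. We know of no earlier two-sided estimate in terms of pairs of prescribed
marginals. Our main analytic tool is a sum-of-squares formula for the loss in data
processing due to \citet{yang}, which is an exact counterpart of recovery
inequalities such as those of \citet{SBT}.

Section~\ref{sec:prelim} fixes notation and restates the trace criterion for
marginals of any rank. Section~\ref{sec:pair} proves the pairwise criterion, and
Section~\ref{sec:defect} proves the estimates. Section~\ref{sec:examples} contains
examples that delimit both theorems. Three analytic lemmas are proved in
Appendix~\ref{app}.

\section{Preliminaries}\label{sec:prelim}

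\subsection{Basic setup}

Each vertex $v$ of a finite set $V$ carries a finite-dimensional Hilbert space
$\hilb_v$, and $\hilb_A=\bigotimes_{v\in A}\hilb_v$. Operators on a subsystem are
tensored with the identity when used on a larger system. A \emph{state} is a
positive semidefinite operator of trace one, and $\omega_A$ is the marginal of
$\omega$ on $A$. Powers and logarithms of a positive semidefinite operator are
taken on its support and are zero on its kernel. In particular, $\omega^0$ is the
support projection. We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the
operator, trace and Hilbert--Schmidt norms.

The von Neumann entropy is $\Ent$ and the relative entropy is $\Div$. We put
$\Ent(A\cd N)_\omega=\Ent(\omega_{A\cup N})-\Ent(\omega_N)$ and
$\Inf(A:B\cd N)=\Ent(A\cd N)-\Ent(A\cd B\cup N)$. Strong subadditivity,
$\Inf(A:B\cd N)\ge0$, and the data-processing inequality are used throughout
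\citep{LR,lindblad}.

\subsection{Chordal graphs}

Let $\graph$ be a chordal graph on $V$ with maximal cliques $\cliques$, and fix a
junction tree, allowing empty separators. Thus $C\cap D$ is contained in every
clique on the path between $C$ and $D$. A family of states
$\cR=\{\rho_C:C\in\cliques\}$ is \emph{consistent} if any two members have the same
marginal on their intersection. We write $M(\cR)$ for the set of
\emph{completions}, that is, states on $\hilb_V$ of any rank with these marginals.

A subtree $W$ of the junction tree is a junction tree of the subgraph induced on
$V_W=\bigcup_{C\in W}C$. The corresponding subfamily is $\cR_W$. A \emph{rooted
ordering} is a list $C_0,\dots,C_m$ of the cliques in which every initial segment
is a subtree. Any clique can be the root $C_0$, and any subtree can be an initial
segment. Given such an ordering, put $V_{-1}=\varnothing$, $\rho_\varnothing=1$, and
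\begin{gather*}
V_k=C_0\cup\dots\cup C_k,\qquad S_k=C_k\cap V_{k-1},\qquad A_k=C_k\setminus S_k,\\
h_k=\log\rho_{C_k}-\log\rho_{S_k},\qquad u_k(z)=\rho_{C_k}^z\rho_{S_k}^{-z}.
\end{gather*}
Then $H=\sum_kh_k$. For $j<k$ we have $S_k=S_{C_kC_j}$, and hence $u_k=u_{C_kC_j}$.

\subsection{Quantum conditional independence}

We write $A\ci B\cd N$ when $\Inf(A:B\cd N)=0$. By the chain rule and strong
subadditivity, this relation obeys the semi-graphoid axioms for states of any
rank. A state is \emph{Markov} on $\graph$ if $A\ci B\cd N$ whenever $N$ separates
$A$ from $B$. The following reformulation is standard.

\begin{lem}\label{lem:ordered}
For any rooted ordering, a state is Markov on $\graph$ if and only if
$A_k\ci(V_{k-1}\setminus S_k)\cd S_k$ for $k=1,\dots,m$.
\end{lem}

\begin{proof}
Each listed relation is a separation statement. For the converse it suffices to
treat partitions $(A,B,N)$ of $V$ in which no clique meets both $A$ and $B$. We use
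induction on $m$, the case $m=0$ being trivial. Say $C_m\cap B=\varnothing$, and let
$A',N'$ be the intersections of $A,N$ with $V_{m-1}$. Induction gives
$A'\ci B\cd N'$, and weak union gives $A_m\ci B\cd A'\cup N'$. By contraction,
$(A'\cup A_m)\ci B\cd N'$. By weak union, $A\ci B\cd N$.
\end{proof}

In particular, the marginal of a Markov completion of $\cR$ on $V_W$ is a Markov
completion of $\cR_W$.

\begin{lem}\label{lem:HJPW}
Let $\omega$ be a state on $A\cup B\cup N$ with $A\ci B\cd N$. For all $z,w\in\CC$,
$$
\omega^z=\omega_{A\cup N}^z\omega_N^{-z}\omega_{B\cup N}^z,\qquad
[\omega_{A\cup N}^z\omega_N^{-z},\ \omega_{B\cup N}^w\omega_N^{-w}]=0 .
$$
\end{lem}

\begin{proof}
By \citet{HJPW}, there is a decomposition
$\hilb_N=\bigoplus_j\hilb_{L_j}\otimes\hilb_{R_j}$ such that
$\omega=\bigoplus_jp_j\,\alpha_j\otimes\beta_j$. Here $(p_j)$ is a probability
vector, $\alpha_j$ is a state on $\hilb_A\otimes\hilb_{L_j}$, and $\beta_j$ is a
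state on $\hilb_{R_j}\otimes\hilb_B$. On a block with $p_j>0$, the two operators in
the commutator are
$$
\alpha_j^z(\alpha_j)_{L_j}^{-z}\otimes(\beta_j)_{R_j}^0
\qquad\text{and}\qquad
(\alpha_j)_{L_j}^0\otimes\beta_j^w(\beta_j)_{R_j}^{-w}.
$$
The support projection of a marginal acts as the identity on the support of the
state. Both claims follow by multiplying blockwise.
\end{proof}

\subsection{The logarithmic candidate}

Let $\Pi$ be the projection onto the intersection of the supports of the $\rho_C$
in $\hilb_V$. We extend \eqref{eq:T} to singular marginals by
$T(\cR)=\Pi\exp(\Pi H\Pi)\Pi$, and write $\delta(\cR)=-\log\trace T(\cR)$. Every
completion is supported in the range of $\Pi$. For a state $\omega$ supported
there, put $\Phi(\omega)=-\Ent(\omega)-\trace(\omega H)$. In any rooted ordering,
$\Phi(\omega)=\sum_{k=0}^m\gamma_k(\omega)$, where
\begin{align}
\gamma_k(\omega)&=-\Ent(A_k\cd V_{k-1})_\omega-\trace(\omega h_k)\label{eq:gamma}\\
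&=\Inf(A_k:V_{k-1}\setminus S_k\cd S_k)_\omega
+\bigl\{\Div(\omega_{C_k}\|\rho_{C_k})-\Div(\omega_{S_k}\|\rho_{S_k})\bigr\}.\notag
\end{align}
Both terms in the second line are nonnegative. If $\Pi\ne0$, the Gibbs variational
principle gives
\begin{equation}\label{eq:gibbs}
\delta(\cR)=\min_\omega\Phi(\omega),
\quad\text{attained only at }\omega=T(\cR)/\trace T(\cR).
\end{equation}
With these conventions the argument of \citet{LZ} applies to all ranks.

\begin{prop}[Trace criterion]\label{prop:trace}
For a consistent family $\cR$ we have $\trace T(\cR)\le1$. Equality holds if and
only if $\cR$ has a Markov completion. In that case $T(\cR)$ is the only Markov
completion and the only entropy maximizer in $M(\cR)$.
\end{prop}

\begin{proof}
If $\Pi=0$, then $T(\cR)=0$ and there is no completion. Otherwise $\Phi\ge0$, and
$\Phi$ vanishes at every Markov completion. Conversely, let $\Phi(\omega)=0$. Then
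$\omega$ is Markov by Lemma~\ref{lem:ordered}. Also
$\Div(\omega_{C_0}\|\rho_{C_0})=\gamma_0(\omega)=0$ for every choice of root, so
$\omega\in M(\cR)$. Now apply \eqref{eq:gibbs}, and note that $\Phi+\Ent$ is
constant on $M(\cR)$.
\end{proof}

\section{Markov completions from pairs of cliques}\label{sec:pair}

\subsection{The pairwise criterion}

The next matrix is what the marginal on $S_{CD}\cup S_{DC}$ of a Markov completion
would have to be.

\begin{definition}
Let $C=D_0,D_1,\dots,D_l=D$ be the path between distinct cliques, and let
$R_j=D_{j-1}\cap D_j$. Define operators $B_j$ on $R_1\cup R_j$ by
\begin{equation}\label{eq:bridge}
B_1=\rho_{R_1},\qquad
B_{j+1}=\trace_{D_j\setminus(R_1\cup R_{j+1})}\bigl(\rho_{D_j}\rho_{R_j}^{-1}B_j\bigr)
\quad(1\le j<l).
\end{equation}
The \emph{bridge} from $C$ to $D$ is $B_{CD}=B_l$.
\end{definition}

\begin{thm}[Pairwise criterion]\label{thm:pair}
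Let $\cR$ be a consistent family of clique marginals, of arbitrary ranks, on a
chordal graph. For any junction tree, the following are equivalent:
\begin{enumerate}[(i)]
\item $\trace T(\cR)=1$;
\item $T(\cR)\in M(\cR)$;
\item $\cR$ has a Markov completion;
\item $[u_{CD}(\frac12),u_{DC}(\frac12)]\,B_{CD}=0$ for all distinct intersecting
cliques $C,D$;
\item $[u_{CD}(z),u_{DC}(w)]\,B_{CD}=0$ for all such $C,D$ and all $z,w\in\CC$.
\end{enumerate}
If all marginals are strictly positive, the factor $B_{CD}$ may be omitted from
(iv) and (v). Under these conditions the Markov completion is unique, maximizes
entropy in $M(\cR)$, and is given in every rooted ordering by
\begin{equation}\label{eq:product}
T(\cR)=\rho_{C_m}\rho_{S_m}^{-1}\cdots\rho_{C_1}\rho_{S_1}^{-1}\rho_{C_0}.
\end{equation}
\end{thm}

For the proof we first identify the bridge.

\begin{lem}\label{lem:bridge}
Let $C,D$ be nonadjacent in the junction tree, and let $W$ be a subtree containing
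all cliques strictly between them. If $\omega$ is a Markov completion of $\cR_W$,
then $B_{CD}=\omega_{S_{CD}\cup S_{DC}}$.
\end{lem}

\begin{proof}
For $1\le j<l$ we have $(D_j\setminus R_j)\ci(R_1\setminus R_j)\cd R_j$. Lemma~\ref{lem:HJPW}
with $z=1$ gives
$\omega_{R_1\cup D_j}=\rho_{D_j}\rho_{R_j}^{-1}\omega_{R_1\cup R_j}$. Hence the
marginals $\omega_{R_1\cup R_j}$ satisfy \eqref{eq:bridge}.
\end{proof}

For adjacent cliques, $B_{CD}=\rho_{C\cap D}$ by definition.

\begin{proof}[Proof of Theorem~\ref{thm:pair}]
Proposition~\ref{prop:trace} gives the equivalence of (i)--(iii), uniqueness, and
maximal entropy. Formula \eqref{eq:product} follows from Lemmas~\ref{lem:ordered}
and~\ref{lem:HJPW}. Clearly (v) implies (iv). For distinct cliques $C,D$ we use the
partition of $C\cup D$ into
\begin{equation}\label{eq:AME}
A=C\setminus S_{CD},\qquad M=S_{CD}\cup S_{DC},\qquad E=D\setminus S_{DC}.
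\end{equation}
These sets are disjoint because $C\cap D\subseteq S_{CD}\cap S_{DC}$.

\emph{(iii) implies (v).} Let $\omega$ be a Markov completion. The set $S_{CD}$
separates $A$ from the rest of $C\cup D$, and $S_{DC}$ does the same for $E$. In
particular $A\ci E\cd M$. By Lemma~\ref{lem:HJPW},
$\omega_{A\cup M}^z=u_{CD}(z)\omega_M^z$, and likewise for $E$. Therefore
$$
u_{CD}(z)\,\omega_M^0=\omega_{A\cup M}^z\omega_M^{-z},\qquad
u_{DC}(w)\,\omega_M^0=\omega_{E\cup M}^w\omega_M^{-w}.
$$
These two operators commute, again by Lemma~\ref{lem:HJPW}, and their ranges lie in
the range of $\omega_M^0$. Thus $[u_{CD}(z),u_{DC}(w)]\,\omega_M^0=0$. Since
$B_{CD}=\omega_M$, this is (v).

\emph{(iv) implies (iii).} We show by induction on $|W|$ that $\cR_W$ has a Markov
completion for every subtree $W$. This is clear for one clique. Otherwise choose
distinct leaves $C,D$ of $W$, and put $a=u_{CD}(\frac12)$ and $b=u_{DC}(\frac12)$.
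Let $K_1$, $K_2$ and $K_0$ be the square roots of the Markov completions for
$W\setminus\{C\}$, $W\setminus\{D\}$ and $W\setminus\{C,D\}$. If $W=\{C,D\}$, take
$K_0=\rho_{C\cap D}^{1/2}$. By uniqueness, $K_0^2$ is a marginal of both $K_1^2$ and
$K_2^2$. Lemma~\ref{lem:HJPW} with $z=\frac12$, together with self-adjointness,
gives
$$
K_1=bK_0=K_0b^*,\qquad K_2=aK_0=K_0a^* .
$$
The commutator $Y=[a,b]$ acts on $C\cup D$, and this set meets the system of $K_0$
exactly in $M$. Lemma~\ref{lem:bridge} therefore yields
$$
\|YK_0\|_2^2=\trace(YK_0^2Y^*)=\trace(YB_{CD}Y^*)=0 .
$$
The last equality is (iv) if $C$ and $D$ intersect, and otherwise $Y=0$. So we can
define $K=abK_0=baK_0$. From $K=aK_0b^*$ we get $K^*=bK_0a^*=baK_0=K$.

Set $\omega=K^2\succeq0$ and $S=S_{CD}$. We have $K=aK_1$ and
$\trace_A(a^*a)=\rho_S^0$, and the $S$-marginal of $K_1^2$ is $\rho_S$. Hence
$$
\trace_A\omega=\trace_A(K^*K)=K_1\rho_S^0K_1=K_1^2 .
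$$
By symmetry $\trace_E\omega=K_2^2$, so $\omega$ is a completion of $\cR_W$.

We also have $\omega=KK^*=a(\trace_A\omega)a^*$. The map $X\mapsto aXa^*$ from
operators on $S$ to operators on $C$ is completely positive, and it preserves the
trace on the support of $\rho_S$. Data processing gives
$\Inf(C:V_W\setminus C)_\omega\le\Inf(S:V_W\setminus C)_\omega$, which means
$A\ci(V_W\setminus C)\cd S$. As $K_1^2$ is Markov, Lemma~\ref{lem:ordered} with $C$
listed last shows that $\omega$ is Markov.

Finally, suppose that the marginals are strictly positive. The conditions without
$B_{CD}$ imply those with it. Conversely, under (i)--(v) the bridge is a marginal of
$T(\cR)\succ0$, so it is invertible and can be cancelled.
\end{proof}

\subsection{Two consequences}

\begin{cor}\label{cor:helly}
A consistent family of strictly positive clique marginals on a chordal graph
$\graph$ has a Markov completion if and only if every two of its members are
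marginals of some strictly positive Markov state on $\graph$.
\end{cor}

\begin{proof}
A Markov completion equals $T(\cR)\succ0$ and serves for all pairs. Conversely,
the commutator for $C,D$ depends only on $\rho_C$ and $\rho_D$. It vanishes by
Theorem~\ref{thm:pair}, applied to the clique marginals of the state provided for
this pair.
\end{proof}

\begin{cor}[Exact algorithm]\label{cor:alg}
Given a chordal graph and clique marginals of any rank, written as matrices with
entries in $\mathbb Q(i)$, one can decide in deterministic polynomial time whether
they have a Markov completion.
\end{cor}

\begin{proof}
Check consistency and compute a junction tree. Let $n=|\cliques|$ and
$d=\max_C\dim\hilb_C$. By the spectral theorem, $u_{CD}(z)=\sum_rr^zU_r$, with
matrix coefficients $U_r$ and at most $d^2$ distinct numbers $r>0$. Apply the
invertibility of Vandermonde matrices in each variable. It shows that (v) holds for
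all $z,w$ if it holds for $z,w\in\{1,\dots,d^2\}$.

This leaves at most $n^2d^4$ identities between matrices of order at most $d^2$.
Our inverse is the Moore--Penrose inverse, which can be computed exactly over
$\mathbb Q(i)$ in polynomial time. Each side of an identity is built from
$O(n+d^2)$ factors, which are marginals or their inverses, by products and partial
traces. After denominators are cleared, all intermediate entries thus have
polynomial bit length.
\end{proof}

\section{The size of the trace defect}\label{sec:defect}

In this section $\rho_C\succeq\lambda I$ for every clique, where $0<\lambda<1$.
Then $\dim\hilb_C\le1/\lambda$, and $\rho_S\succeq\lambda I$ for every separator.
For distinct cliques define
$$
\eta_{CD}=\eta_{DC}=\max_{s,t\in[-1,1]}\bigl\|[u_{CD}(is),u_{DC}(it)]\bigr\|.
$$
This is a commutator of unitaries, so $\eta_{CD}\le2$. It vanishes if $C$ and $D$
are disjoint. Maxima and sums below run over unordered pairs of distinct cliques,
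and are zero if there is only one clique.

\begin{thm}[Quantitative trace criterion]\label{thm:defect}
Let $\cR$ be a consistent family of clique marginals on a chordal graph, with
$\rho_C\succeq\lambda I$ for all $C$, and fix any junction tree.
\begin{enumerate}[(a)]
\item With a constant $c>0$ depending only on $\lambda$,
$$
c^{-1}\max\eta_{CD}^2\ \le\ 1-\trace T(\cR)\ \le\ c\sum\eta_{CD}^2 .
$$
\item If every clique meets at most $\Delta$ other cliques, then
$$
c_\Delta^{-1}\sum\eta_{CD}^2\ \le\ -\log\trace T(\cR)\ \le\ c\,\Delta\sum\eta_{CD}^2 ,
$$
where $c_\Delta>0$ depends only on $\lambda$ and $\Delta$.
\end{enumerate}
\end{thm}

We do not compute the constants. The proof occupies the rest of this section and
uses the following identity. Let $\mu$ be the measure on the two lines $z=it$ and
$z=\frac12+it$, $t\in\R$, given respectively by
$$
\frac{\pi\,dt}{2\sinh^2(\pi t)}\qquad\text{and}\qquad\frac{\pi\,dt}{2\cosh^2(\pi t)} .
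$$
The second line has mass one, and $|z|^2(1+|z|)^p$ is $\mu$-integrable for every $p$.

\begin{lem}\label{lem:sos}
Let $\rho,\tau\succ0$ act on $\hilb_A\otimes\hilb_N$ and let $\sigma\succ0$ act on
$\hilb_N$. Put $u(z)=\rho^z\rho_N^{-z}$ and $h=\log\rho-\log\rho_N$. With
$\trace\sigma$ taken on $\hilb_N$,
$$
\int\bigl\|\tau^{1/2}-\tau^{1/2-z}u(z)\sigma^z\bigr\|_2^2\,d\mu(z)
=\trace\sigma-\trace\tau+\trace\{\tau(\log\tau-\log\sigma-h)\}.
$$
\end{lem}

This is a version, for unnormalized operators, of the data-processing equality of
\citet{yang}. A short proof is in Appendix~\ref{app}. Let $\omega\succ0$ be a state
and let $S_k\subseteq N\subseteq V_{k-1}$. Taking $\rho=\rho_{C_k}\otimes I$,
$\tau=\omega_{A_k\cup N}$ and $\sigma=\omega_N$, we obtain
\begin{equation}\label{eq:gap}
\int\bigl\|\omega_{A_k\cup N}^{1/2-z}\bigl(\omega_{A_k\cup N}^z-u_k(z)\omega_N^z\bigr)\bigr\|_2^2\,d\mu
=-\Ent(A_k\cd N)_\omega-\trace(\omega h_k)\le\gamma_k(\omega).
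\end{equation}
The inequality is strong subadditivity, and it is an equality for $N=V_{k-1}$.

\subsection{Upper bounds}

We add the cliques one at a time. Fix a rooted ordering and $k\ge1$. Write
$C=C_k$, $S=S_k$, $A=A_k$, $u=u_k$ and $W=\{C_0,\dots,C_k\}$, and put
$$
\tau=T(\cR_W),\qquad \sigma=T(\cR_{W\setminus\{C\}}),\qquad
h_{DC}=\log\rho_D-\log\rho_{S_{DC}}=u_{DC}'(0).
$$
Sums over $D$ in this subsection run over $W\setminus\{C\}$. For each such $D$ we
have $u=u_{CD}$. Rooting $W$ at $C$ shows that
$$
g:=\sum_Dh_{DC}=\log\tau-\log\rho_C=\log\sigma-\log\rho_S .
$$
Choose orthonormal eigenbases $(e_i)$ of $\tau$ and $(f_j)$ of $\sigma\otimes I_A$,
with eigenvalues $p_i$ and $q_j$. Let $\Lambda(p,q)=\int_0^1p^sq^{1-s}\,ds$ be the
logarithmic mean, and define
$$
\|X\|_\Lambda^2=\sum_{i,j}\Lambda(p_i,q_j)\,|X_{ij}|^2,\qquad X_{ij}=e_i^*Xf_j .
$$
In this norm the contributions of different cliques to a commutator with $g$ add in
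square. That is why $\Delta$ is absent from Theorem~\ref{thm:defect}(a). The proof
follows the route from a transport inequality to a sub-Gaussian bound, as in
\citet{marton} and \citet{BG}.

\begin{lem}\label{lem:variance}
For an operator $K$ on $\hilb_C$, let
$$
n_D(K)^2=\int\max\bigl\{\|[K,u_{DC}(z)]\|,\|[K^*,u_{DC}(z)]\|\bigr\}^2\,d\mu(z).
$$
Then $\|[K,g]\|_\Lambda^2\le2e\lambda^{-2}\sum_Dn_D(K)^2$.
\end{lem}

\begin{proof}
Adjoin an auxiliary qubit to $C$. With $d_A=\dim\hilb_A$, define
$$
\hat\rho=\frac1{1+d_A}\begin{pmatrix}\rho_C&0\\0&\rho_S\otimes I_A\end{pmatrix},\qquad
\hat K=\begin{pmatrix}0&K\\K^*&0\end{pmatrix},\qquad
\hat H=\log\hat\rho+g,\qquad Y=i[\hat K,g].
$$
Then $\hat\rho$ is a state, $Y$ is self-adjoint, and
$e^{\hat H}=(\tau\oplus(\sigma\otimes I_A))/(1+d_A)$. Let $\omega\succ0$ be any state
of the enlarged system. Order $W$ with the enlarged clique as root. As in
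\eqref{eq:gamma},
$$
\hat\Phi(\omega):=-\Ent(\omega)-\trace(\omega\hat H)
=\Div(\omega_{\rm root}\|\hat\rho)+\sum_D\gamma_D,
$$
where $\gamma_D=-\Ent(D\setminus S_{DC}\cd N)_\omega-\trace(\omega h_{DC})\ge0$ and
$N=N_D$ is the union of the cliques preceding $D$.

Fix $D$. The operator $\hat K$ acts within $N$. Conjugating $\rho_D\otimes I$ by
$e^{it\hat K}$ therefore conjugates its $N$-marginal, and hence also $u_{DC}(z)$ and
$h_{DC}$. By Lemma~\ref{lem:sos}, the function
$$
\gamma_D(t)=-\Ent(D\setminus S_{DC}\cd N)_\omega-\trace\bigl(\omega\,e^{it\hat K}h_{DC}e^{-it\hat K}\bigr)
$$
is the squared $L^2(\mu)$ norm of
$$
z\longmapsto\omega_{D\cup N}^{1/2}-\omega_{D\cup N}^{1/2-z}\,e^{it\hat K}u_{DC}(z)e^{-it\hat K}\,\omega_N^z .
$$
On each of the two lines, one of the outer factors $\omega_{D\cup N}^{1/2-z}$ and
$\omega_N^z\otimes I$ is unitary, and the other has Hilbert--Schmidt norm at most
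$\lambda^{-1/2}$. So $\gamma_D(t)^{1/2}$ is Lipschitz in $t$ with constant
$\lambda^{-1/2}n_D(K)$, and
$$
|\trace(\omega[\hat K,h_{DC}])|=|\gamma_D'(0)|\le2\lambda^{-1/2}n_D(K)\,\gamma_D^{1/2}.
$$
Put $v=\lambda^{-1}\sum_Dn_D(K)^2$. Summing over $D$ and using Cauchy--Schwarz gives
$|\trace(\omega Y)|\le2(v\hat\Phi(\omega))^{1/2}$. If $v=0$, then $Y=0$ and we are
done. Otherwise the Gibbs variational principle gives, for real $t$,
$$
\varphi(t):=\trace e^{\hat H+tY}
=\exp\max_\omega\{t\trace(\omega Y)-\hat\Phi(\omega)\}\le e^{vt^2}.
$$
For complex $t$ we have $|\varphi(t)|\le\varphi(\re t)$, by the Lie product formula
and H\"older's inequality. Cauchy's estimate on the circle $|t|=v^{-1/2}$ now gives
$\varphi''(0)\le2ev$. On the other hand,
$$
\varphi''(0)=\int_0^1\trace\bigl(Ye^{s\hat H}Ye^{(1-s)\hat H}\bigr)\,ds
=\frac{2}{1+d_A}\,\|[K,g]\|_\Lambda^2 .
$$
The claim follows since $1+d_A\le2/\lambda$.
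\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:defect}]
Here $c$ and $p$ denote constants depending only on $\lambda$, which may change
from line to line. Since $\log\tau=\log\sigma+h_k$, Lemma~\ref{lem:sos} gives
$$
\trace\sigma-\trace\tau=\int\|\Psi(z)\|_2^2\,d\mu(z),\qquad
\Psi(z)=\tau^{1/2}\bigl(I-\tau^{-z}u(z)\sigma^z\bigr).
$$
The derivative of $\tau^{-w}u(w)\sigma^w$ is $\tau^{-w}X(w)\sigma^w$, where
$X(w)=[u(w),g]$ and $X(0)=0$. With $\beta=\log(q_j/p_i)$, integration along the
segment $[0,z]$ yields
$$
\Psi_{ij}(z)=-p_i^{1/2}\int_0^ze^{\beta w}X_{ij}(w)\,dw
=-\int_0^zX_{ij}'(w)\Bigl(p_i^{1/2}\int_w^ze^{\beta\zeta}\,d\zeta\Bigr)dw .
$$
Since $0\le\re\zeta\le\frac12$, the squared modulus of the bracket is at most
$\max(p_i,q_j)\min(|z|^2,4/\beta^2)$. This is at most $(1+|z|)^2\Lambda(p_i,q_j)$,
because $\Lambda(p_i,q_j)\ge\max(p_i,q_j)/(1+|\beta|)$. By Minkowski's inequality,
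\begin{equation}\label{eq:step}
\trace\sigma-\trace\tau\le\int|z|^2(1+|z|)^2\max_{w\in[0,z]}\|[u'(w),g]\|_\Lambda^2\,d\mu(z).
\end{equation}

Apply Lemma~\ref{lem:exp} in each variable to $[u(w),u_{DC}(z)]$, and then use
Cauchy's estimates. For $|\re z|,|\re w|\le1$ this gives
\begin{equation}\label{eq:growth}
\|[u'(w),u_{DC}'(z)]\|\le c\,\eta_{CD}(1+|z|)^p(1+|w|)^p .
\end{equation}
As $u_{DC}(0)=I$, the same bound multiplied by $|z|$ holds for
$[u'(w),u_{DC}(z)]$. Moreover $u_{DC}(z)^*=u_{DC}(-\bar z)^{-1}$, so on the two lines
$\|[K^*,u_{DC}(z)]\|\le\lambda^{-1}\|[K,u_{DC}(-\bar z)]\|$ for every $K$. It follows
that $n_D(u'(w))\le c\,\eta_{CD}(1+|w|)^p$. By Lemma~\ref{lem:variance} and
\eqref{eq:step},
$$
\trace\sigma-\trace\tau\le c\sum_{j<k}\eta_{C_kC_j}^2 .
$$
Summing over $k$ proves the upper bound in (a).

For (b), use $\Lambda(p_i,q_j)\le(p_i+q_j)/2$ and $\trace\tau\le\trace\sigma$ to get
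$\|X\|_\Lambda^2\le\lambda^{-1}\|X\|^2\trace\sigma$ for every $X$. By
\eqref{eq:growth} at $z=0$,
$$
\|[u'(w),g]\|\le c(1+|w|)^p\sum_D\eta_{CD},
$$
and this sum has at most $\Delta$ nonzero terms. So \eqref{eq:step} shows that the
ratio $r=\trace\tau/\trace\sigma$ satisfies $1-r\le c\Delta\sum_D\eta_{CD}^2$. Since
$h_k\succeq(\log\lambda)I$, we have $r\ge\lambda$, and hence
$-\log r\le(1-r)/\lambda$. Sum over $k$ again.
\end{proof}

\subsection{The lower bound for one pair}

From now on $|N|$ counts only those vertices of $N$ with $\dim\hilb_v>1$, since the
others play no role. Thus $|C|\le\log_2(1/\lambda)$ for every clique. The next
lemma shows that a state with small $\gamma_k$ nearly factorizes.

\begin{lem}\label{lem:factor}
Fix a rooted ordering, a state $\omega\succ0$ on $\hilb_V$, a set $N\subseteq V$,
and $\theta\ge0$.
\begin{enumerate}[(a)]
\item If $\gamma_k(\omega)\le\theta^2$ whenever $A_k$ meets $N$, then
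$\omega_N\succeq(\lambda^{|N|}-2|N|\theta)I$.
\item If $\gamma_k(\omega)\le\theta^2$, $S_k\subseteq N\subseteq V_{k-1}$ and
$\omega_{A_k\cup N}\succeq\kappa I$ with $\kappa>0$, then
$$
\|\omega_{A_k\cup N}^z-u_k(z)\omega_N^z\|\le c(\lambda,\kappa)\,\theta
\qquad\text{for }|z|\le2 .
$$
\end{enumerate}
\end{lem}

\begin{proof}
(a) Suppose that $A_k$ meets $N$. By \eqref{eq:gap} there is $z$ with
$\re z=\frac12$ for which $U=u_k(z)\omega_{V_{k-1}}^z$ satisfies
$\|\omega_{V_k}^z-U\|_2\le\theta$. Both operators have Hilbert--Schmidt norm one, so
$\|\omega_{V_k}-U^*U\|_1\le2\theta$. Since $u_k(z)^*u_k(z)\succeq\lambda I$, we have
$U^*U\succeq\lambda\,\omega_{V_{k-1}}\otimes I$. Taking a partial trace gives
$$
\omega_{N\cap V_k}\succeq\lambda\,\omega_{N\cap V_{k-1}}\otimes I-2\theta I .
$$
The space $\hilb_{N\cap V_k}$ grows for at most $|N|$ values of $k$, and iterating
over these proves (a).

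(b) Let $f(z)$ be the difference to be estimated. By \eqref{eq:gap},
$\int_{-1}^1\|f(it)\|^2dt\le c\,\theta^2/\kappa$. The function $f$ is an exponential
sum whose number of terms and whose exponents are bounded in terms of $\lambda$ and
$\kappa$. Apply Lemma~\ref{lem:exp}.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:defect}(a)]
Let $\omega=T(\cR)/\trace T(\cR)$ and $\theta^2=\delta(\cR)$. By \eqref{eq:gibbs},
$\gamma_k(\omega)\le\theta^2$ for all $k$ in every rooted ordering. Fix $C\ne D$ and
use the partition \eqref{eq:AME}. Since $\eta_{CD}\le2$, it suffices to prove
$\eta_{CD}=O(\theta)$ when $\theta$ is below a threshold depending on $\lambda$. Here
$O(\theta)$ denotes a term of norm at most $c(\lambda)\theta$. For such $\theta$,
Lemma~\ref{lem:factor}(a) bounds $\omega_{C\cup D}$ below by a positive constant
depending only on $\lambda$.

Take $D$ as root. Lemma~\ref{lem:factor}(b) gives
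$u_{CD}(z)=\omega_{A\cup N}^z\omega_N^{-z}+O(\theta)$ for $|z|\le2$, both for $N=M$
and for $N=M\cup E$. For $z,w\in i[-1,1]$ it follows that
$$
\omega_N^{-w}u_{CD}(z)\,\omega_N^w=u_{CD}(-w)^{-1}u_{CD}(z-w)+O(\theta).
$$
The main term on the right does not depend on $N$. Comparing the two choices of $N$
gives
$$
[u_{CD}(z),\ \omega_{M\cup E}^w\omega_M^{-w}]=O(\theta).
$$
Now take $C$ as root. The same lemma gives
$\omega_{M\cup E}^w\omega_M^{-w}=u_{DC}(w)+O(\theta)$. Hence $\eta_{CD}=O(\theta)$.
\end{proof}

\subsection{Summing the lower bounds}

The last argument chose the root separately for each pair. To add up the
contributions of all pairs we must keep one root. Then $\gamma_k$ controls only a
difference of two relative entropies, and far from the root the marginals of
$T(\cR)/\trace T(\cR)$ may be wrong even where the nearby $\gamma_k$ are small. We
correct them by conditioning on a nearby clique and extrapolating.

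\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:defect}(b)]
Both sides are additive when the junction tree is cut at its empty separators, so
we may assume that adjacent cliques intersect. Constants in this proof depend only
on $\lambda$ and $\Delta$. Fix a rooted ordering, put $\tau=T(\cR)/\trace T(\cR)$ and
$\gamma_k=\gamma_k(\tau)$, and recall that $\sum_k\gamma_k=\delta(\cR)$.

Let $C\ne D$ intersect, and let $P$ be the path between them. All its cliques meet
$C$, so it has at most $\Delta+1$ of them. Let $J$ be the clique of $P$ closest to
the root. Let $L$ be the path that starts at $J$ and goes $\Delta+1$ steps towards
the root, stopping earlier if it reaches the root. Call its last clique $J'$, and set
$$
\theta^2=\sum_{k:\ C_k\cap V_{P\cup L}\ne\varnothing}\gamma_k .
$$
Each $k$ occurs in this sum for a bounded number of pairs $\{C,D\}$. So it suffices
to show that $\eta_{CD}=O(\theta)$, and we may assume that $\theta$ is below any
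fixed constant. By part (a) of the theorem, applied to a subfamily, it is enough to
find a subtree $W\supseteq P$ with $\delta(\cR_W)=O(\theta^2)$. We write $\Phi_W$ for
the functional $\Phi$ of $\cR_W$.

If $J'$ is the root, take $W=P\cup L$. Strong subadditivity and \eqref{eq:gibbs} give
$\delta(\cR_W)\le\Phi_W(\tau_{V_W})\le\theta^2$. Otherwise $L$ has $\Delta+1$ steps.
Then $J'\cap J=\varnothing$, since otherwise $J$ would meet $\Delta+1$ other cliques.
Hence $J'\cap V_P=\varnothing$. We construct a state $\omega$ on $V_P$ with
$\Phi_P(\omega)=O(\theta^2)$.

\emph{Step 1: correcting the marginal on $J$.} By Lemma~\ref{lem:factor}(a),
$\tau_{V_{P\cup L}}$ is bounded below by a positive constant. Thus
$y_0=\tau_{J'}^{-1}\rho_{J'}$ is bounded. Let $k_1<\dots<k_r$ index the cliques of
$L\setminus\{J'\}$. Applying Lemma~\ref{lem:factor}(b) with $z=1$ along $L$ gives
$$
\tau_{V_L}\,y_0=u_{k_r}(1)\cdots u_{k_1}(1)\,\rho_{J'}+O(\theta).
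$$
The product on the right has $J$-marginal exactly $\rho_J$. Indeed, none of the
cocycles acts on $J'\setminus S_{k_1}$. Tracing this set out replaces
$u_{k_1}(1)\rho_{J'}$ by $u_{k_1}(1)\rho_{S_{k_1}}=\rho_{C_{k_1}}$, and we continue in
the same way along $L$. Now put
$$
y=\tfrac12(y_0+y_0^*),\qquad \omega=\trace_{J'}(\tau_{J'\cup V_P}\,y).
$$
The partial trace over $J'$ is cyclic for operators on $J'$, so $\omega$ is the
self-adjoint part of $\trace_{J'}(\tau_{J'\cup V_P}\,y_0)$. Therefore
$\trace\omega=1$ and $\omega_J=\rho_J+O(\theta)$.

\emph{Step 2: positivity.} Apply Lemma~\ref{lem:factor}(b) with $z=\frac12$ to the
cliques of $P\setminus\{J\}$ in order, taking for $N$ the union of $J'$ and the
earlier cliques of $P$. This gives
$$
\tau_{J'\cup V_P}=a\,\tau_{J'\cup J}\,a^*+O(\theta),
$$
where $a$ is a product of conditional amplitudes. The operator $a$ does not act on
$J'$, and both $a$ and $a^{-1}$ are bounded. Hence $\omega=a\rho_Ja^*+O(\theta)$. For
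small $\theta$, this shows that $\omega$ is a state bounded below by a positive
constant.

\emph{Step 3: extrapolation.} For a state $\xi$ on $V_P$ we have
$\Phi_P(\xi)=\Div(\xi_J\|\rho_J)+\Gamma(\xi)$, where
$$
\Gamma(\xi)=-\Ent(V_P\setminus J\cd J)_\xi-\trace(\xi h_P)\ge0,\qquad
h_P=\sum_{C_k\in P\setminus\{J\}}h_k .
$$
Since $\rho_J\succeq\lambda I$, Step~1 gives $\Div(\omega_J\|\rho_J)=O(\theta^2)$. It
remains to bound $\Gamma(\omega)$. Put $\omega_s=\tau_{V_P}+s(\omega-\tau_{V_P})$ and
$f(s)=\Gamma(\omega_s)$. Choose a constant $s_0\in(0,\frac12]$ with
$s_0\|y-I\|\le\frac12$.

Measure $J'$ in the state $\tau$ with the two effects $\frac12(I\pm s_0(y-I))$. Each
outcome has probability $\frac12$, and the conditional states on $V_P$ are
$\omega_{\pm s_0}\succeq\frac12\tau_{V_P}$. Data processing, followed by the chain
rule and strong subadditivity, gives
$$
\tfrac12\{f(s_0)+f(-s_0)\}\le-\Ent(V_P\setminus J\cd J\cup J')_\tau-\trace(\tau h_P)\le\theta^2 .
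$$
The states $\omega_s$ with $-s_0\le s\le1$ are bounded below by a positive
constant. So Lemma~\ref{lem:harnack} applies, and since $f\ge0$, the second divided
differences of $f$ satisfy
$$
\frac{f(1)}{1-s_0}-\frac{f(s_0)}{s_0(1-s_0)}
\le f[0,s_0,1]\le c\,f[-s_0,0,s_0]\le\frac{c\,\theta^2}{s_0^2}.
$$
As $f(s_0)\le2\theta^2$, we get $\Gamma(\omega)=f(1)=O(\theta^2)$. Thus
$\delta(\cR_P)\le\Phi_P(\omega)=O(\theta^2)$.
\end{proof}

\begin{rem}
The global information $g\Inf(\graph)_\omega$ of \citet{LZ} is the sum of the
conditional mutual informations in \eqref{eq:gamma}. Under the assumptions of
Theorem~\ref{thm:defect}(b), every completion $\omega$ therefore has
$g\Inf(\graph)_\omega\ge c_\Delta^{-1}\sum\eta_{CD}^2$. In the other direction,
whether or not a completion exists, the state $\tau=T(\cR)/\trace T(\cR)$ satisfies
$g\Inf(\graph)_\tau+\Div(\tau_J\|\rho_J)\le c\Delta\sum\eta_{CD}^2$ for every clique $J$.
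\end{rem}

\section{Examples and counterexamples}\label{sec:examples}

All vertices in this section are qubits, and $X_v,Y_v,Z_v$ are the Pauli matrices
at $v$.

\subsection{Distant cliques and singular marginals}

\begin{ex}\label{ex:fan}
Let $n\ge2$, and join a vertex $q$ to every vertex of the path $a,1,\dots,n,b$. The
junction tree is the path of cliques $C_0=\{q,a,1\}$, $C_j=\{q,j,j+1\}$ for
$1\le j<n$, and $C_n=\{q,n,b\}$. Let $Q_j=\frac12(I+Z_j)$. For $0<\varepsilon<1$ and
$s_j\in[-1,1]$, prescribe
$$
\rho_{C_0}=\tfrac18(I+\varepsilon X_aX_qQ_1),\quad
\rho_{C_j}=\tfrac18(I+s_jZ_jZ_{j+1}),\quad
\rho_{C_n}=\tfrac18(I+\varepsilon Z_bZ_qQ_n).
$$
Every separator marginal is $I/4$. So the family is consistent, and the
conditional amplitudes are $2\rho_C^{1/2}$. They all commute except for the pair
$C_0,C_n$, whose commutator is a nonzero multiple of $X_aY_qZ_bQ_1Q_n$. The bridge
for this pair is $\frac18(I+sZ_1Z_n)$ with $s=s_1\cdots s_{n-1}$. Since
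$Q_1Q_n(I+sZ_1Z_n)=(1+s)Q_1Q_n$, Theorem~\ref{thm:pair} shows that a Markov
completion exists if and only if $s=-1$.
\end{ex}

First take all $s_j=0$. The marginals are strictly positive, and every proper
subtree has a Markov completion, but the whole family does not. So cliques at any
distance in the junction tree have to be compared.

Next take all $s_j=1$. Again there is no Markov completion. One appears if any
single $s_j$ is changed to $-1$, or if either end marginal is replaced by $I/8$.
Thus any $n$ of the $n+1$ marginals come from a Markov state on $\graph$. For
singular marginals, Corollary~\ref{cor:helly} therefore has no analogue with any
fixed number in place of two, and the bridge cannot be avoided.

\subsection{The two-clique criterion is not the right pairwise test}

Take the cliques $\{a,1,2\}$, $\{1,2,3\}$, $\{2,3,b\}$ and the strictly positive state
$\frac1{32}(I+\frac12X_1X_2+\frac12Z_2Z_3)$. It is Markov, because $a$ and $b$ are
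each independent of all other vertices. The two end cliques meet in $\{2\}$, where
the marginal is $I/2$, and their marginals do not commute. By Theorem~\ref{thm:pair}
for two cliques, they have no completion with $\{a,1\}\ci\{3,b\}\cd\{2\}$. So in
\eqref{eq:cocycle} one must condition on $S_{CD}$, and $C\cap D$ will not do.

\subsection{Maximum and sum cannot be interchanged}

Consider the star with centre $q$ and leaves $0,1,\dots,n$, and prescribe
$$
\rho_{q0}=\tfrac14(I+\varepsilon X_qX_0),\qquad
\rho_{qj}=\tfrac14(I+\tfrac12Z_qZ_j)\quad(1\le j\le n),
$$
where $0<\varepsilon\le\frac12$. Put $\beta=\operatorname{arctanh}\varepsilon$ and
$\beta'=\operatorname{arctanh}\frac12$. Up to phases, the cocycles at $it$ are
$e^{it\beta X_qX_0}$ and $e^{it\beta'Z_qZ_j}$. Hence exactly $n$ pairs have nonzero
$\eta$, equal to $2\sin\beta\sin\beta'$, and $\sum\eta_{CD}^2$ is of order
$n\varepsilon^2$.

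The last $n$ marginals are diagonal and have a Markov completion $\sigma$. Using
$\sigma\otimes I/2$ as a trial state in \eqref{eq:gibbs} gives
$\trace T(\cR)\ge\sqrt{1-\varepsilon^2}$ for every $n$. So the defect can be
arbitrarily small while the sum is arbitrarily large. The maximum in
Theorem~\ref{thm:defect}(a) therefore cannot be replaced by
$\min\{1,\sum\eta_{CD}^2\}$, and the lower bound in (b) must depend on $\Delta$.

Finally, take many disjoint copies of the star with $n=1$. The traces multiply, so
the defect tends to one, while $\max\eta_{CD}^2$ stays of order $\varepsilon^2$. Thus
the sum in (a) cannot be replaced by the maximum.

\appendix

\section{Three analytic lemmas}\label{app}

\subsection{The sum-of-squares identity}

\begin{proof}[Proof of Lemma~\ref{lem:sos}]
Put $\Psi(z)=\tau^{1/2}-\tau^{1/2-z}u(z)\sigma^z$ and
$$
F(z)=\trace\{\tau^{1-z}u(z)\sigma^z\}-\trace\tau,\qquad
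G=\trace\{\tau(\log\tau-\log\sigma-h)\}.
$$
For $\re z=0$ the operator $u(z)\sigma^z$ is unitary, so
$\|\Psi(z)\|_2^2=-2\re F(z)$. For $\re z=\frac12$ we have
$\trace_A\{u(z)^*u(z)\}=I$, so
$\|\Psi(z)\|_2^2=\trace\sigma-\trace\tau-2\re F(z)$.

The function $F$ is entire and bounded on vertical strips, with $F(0)=0$ and
$F'(0)=-G$. Hence $(F(z)+Gz)/\sin^2(\pi z)$ is holomorphic on
$0\le\re z\le\frac12$ and decays exponentially there. Its integrals over the two
boundary lines are equal. On these lines $\sin^2(\pi z)$ equals $-\sinh^2(\pi t)$ and
$\cosh^2(\pi t)$, so $\int(F(z)+Gz)\,d\mu=0$. Taking real parts gives
$-2\int\re F\,d\mu=G$. Therefore $\int\|\Psi\|_2^2\,d\mu=\trace\sigma-\trace\tau+G$.
\end{proof}

\subsection{Exponential sums}

The next lemma is a weak form of Tur\'an's classical inequality. What matters for
us is that the exponents need not be separated.

\begin{lem}\label{lem:exp}
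Let $f(z)=\sum_{j=1}^ne^{\beta_jz}M_j$, with matrices $M_j$ and $\beta_j\in[-b,b]$.
For $|\re z|\le2$,
$$
\|f(z)\|\le c(n,b)\,(1+|z|)^n\Bigl(\int_{-1}^1\|f(it)\|^2\,dt\Bigr)^{1/2}.
$$
\end{lem}

\begin{proof}
By testing against unit vectors we may assume that $f$ is scalar. Let $e_j(z)$ be
the divided difference of $\beta\mapsto e^{\beta z}$ at $\beta_1,\dots,\beta_j$. Then
$f$ is a linear combination of $e_1,\dots,e_n$. By the Hermite--Genocchi formula,
$e_j$ is continuous in the nodes, including coinciding ones, and
$|e_j(z)|\le e^{2b}|z|^{j-1}$ on the strip. As $e_j$ has a zero of order exactly
$j-1$ at the origin, these functions are linearly independent. By compactness of
$[-b,b]^n$, their Gram matrix in $L^2(i[-1,1])$ is uniformly positive definite. This
bounds the coefficients of $f$ by a constant times its $L^2$ norm.
\end{proof}

\subsection{Conditional entropy along a segment}

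The last lemma is of the same nature as the self-concordance estimates for
relative entropy in \citet{FS}.

\begin{lem}\label{lem:harnack}
Let $\omega_s$ be states on $\hilb_A\otimes\hilb_N$ that depend affinely on $s$ in an
interval and satisfy $\omega_s\succeq\kappa I$ with $\kappa>0$. Let $f(s)$ be
$-\Ent(A\cd N)_{\omega_s}$ plus an affine function. Then all second divided
differences of $f$ at distinct points are nonnegative, and each is at most
$\kappa^{-6}$ times any other.
\end{lem}

\begin{proof}
Assume that the interval contains $0$, and put
$\sigma_s=(\omega_s)_N\otimes I_A/\dim\hilb_A\succeq\kappa I$. Up to an affine
function, $f(s)$ equals
$$
\Div(\omega_s\|\sigma_s)=\int_0^\infty\Bigl(\langle\omega_s,\mathcal M_{s,t}^{-1}\omega_s\rangle-\frac1{1+t}\Bigr)dt,
\qquad \mathcal M_{s,t}(X)=\sigma_sX+tX\omega_s .
$$
Here the inner product is the Hilbert--Schmidt one. This standard formula follows
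by expanding in eigenbases of $\sigma_s$ and $\omega_s$; see also
\citet[Appendix~A]{LZ}.

Fix $t$. The self-adjoint operator $\mathcal M_{s,t}$ is affine in $s$ and lies
between $\kappa(1+t)$ and $1+t$. Hence
$\mathcal M_{0,t}^{-1/2}\mathcal M_{s,t}\mathcal M_{0,t}^{-1/2}$ has an eigenbasis
independent of $s$, with eigenvalues $1+sr_j\in[\kappa,\kappa^{-1}]$. Let $x_j+sy_j$
be the coordinates of $\mathcal M_{0,t}^{-1/2}\omega_s$ in this basis. Then
$$
\frac{d^2}{ds^2}\langle\omega_s,\mathcal M_{s,t}^{-1}\omega_s\rangle
=\frac{d^2}{ds^2}\sum_j\frac{|x_j+sy_j|^2}{1+sr_j}
=\sum_j\frac{2|y_j-r_jx_j|^2}{(1+sr_j)^3}.
$$
This is nonnegative, and its values at any two points differ by a factor of at most
$\kappa^{-6}$. A second divided difference is half the second derivative at some
point. So the claim holds for each integrand, and we integrate over $t$.
\end{proof}

\end{document}
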